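# Momentum Provably Lowers the Regret of Langevin Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underdamped Langevin samplers are used in Thompson sampling in the hope that momentum gives lower regret for the same number of gradient evaluations. We prove that it does, by a polynomial factor. Consider a $d$-dimensional generalized linear bandit with a smooth, strongly log-concave prior and likelihood, horizon $N$, and any fixed sequence of arm sets of size at most $K\le\infty$. A single projected underdamped chain, advanced once per round on the current posterior, has Bayesian regret $\tilde O(\sqrt{dN\min\{d,\log 2K\}})$. This is the rate of exact Thompson sampling. One step every $\sqrt d$ rounds still gives the optimal $\tilde O(d\sqrt N)$ for unrestricted arm sets. With one step per round, the overdamped chain has regret $\Omega(N)$ on the posterior, and $\Omega(N^{2/3})$ for every choice of temperature and ridge penalty, already when $d=2$.

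## 1 INTRODUCTION

Thompson sampling (TS) plays the arm that is best for a draw from the posterior. When the posterior has no closed form, the draw is often replaced by the state of a Langevin chain, which is kept between rounds and advanced a few steps after each reward.

Zheng et al. (2024) proposed the underdamped chain for this purpose. In their experiments it has much smaller regret than the overdamped chain at the same budget, but their regret bounds are similar to the known overdamped ones. They leave open whether momentum provably lowers regret at equal cost, and whether their approach can reach optimal regret.

We answer both questions for Bayesian regret in contextual bandits. The arms here share one parameter, whereas Zheng et al. give each arm its own. Sharing makes the posterior ill-conditioned, because frequently played directions become stiff and neglected directions stay flat. The stiff directions limit the step size, while exploration requires movement along the flat ones.

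**Contribution**

The main results, Theorems 4 and 5, give the following comparison at one gradient evaluation per round.

| Sampler | Bayesian regret, worst case over arm sets |
|---|---|
| Underdamped, on the posterior | $\tilde O(\sqrt{dN\min\{d,\log 2K\}})$ |
| Overdamped, on the posterior ($d=K=2$) | $\Omega(N)$ |
| Overdamped, any temperature and ridge ($d=K=2$) | $\Omega(N^{2/3})$ |

The upper bound does not follow from a mixing bound for a fixed target. The chain needs about $\sqrt{N/d}$ steps to relax, and meanwhile it selects the data that change its own potential. The proof rests on three facts.

1. Generalized linear posteriors admit a norm in which synchronously coupled chains contract at low friction.
2. A change of mass matrix gives an exactly stationary process that follows the discrete chain at step sizes within logarithmic factors of the stability limit.
3. The effect of new data is a centered term plus an error proportional to the information gained, which is summable.

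## 2 RELATED WORKS

**Thompson Sampling.** Exact TS has Bayesian regret $\tilde O(d\sqrt N)$ in linear models, and $\tilde O(\sqrt{dN\log K})$ with finitely many arms (Russo and Van Roy, 2014). Zhu et al. (2026) treat strongly log-concave priors and noise. For independent arms, Langevin TS was analyzed by Mazumdar et al. (2020) and Zheng et al. (2024). Wang et al. (2025) use one update per reward in that setting.

For a shared parameter, Xu et al. (2022) obtain frequentist regret $\tilde O(d^{3/2}\sqrt N)$. Their number of overdamped steps per round is proportional to the condition number, which can be of order $N$. Huix et al. (2023) and Ishfaq et al. (2024) also run an inner chain to high accuracy in every round. The latter compare upper bounds for the two samplers. We know of no earlier work that separates their regret at equal budget.

**Langevin Monte Carlo.** For condition number $\kappa$, the underdamped diffusion relaxes faster than the overdamped one by a factor $\sqrt\kappa$ (Cao et al., 2023). Standard discretizations lose this gain on general strongly convex potentials from cold starts (Bou-Rabee, 2026a). Positive results for a fixed target include Altschuler et al. (2025), the warm-start bound $\tilde O(\sqrt\kappa\,d^{1/4})$ of Yuan et al. (2026), and the Metropolis-adjusted chain of Bou-Rabee (2026b).

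The last needs $\tilde O(\sqrt N)$ gradients on our posteriors. Freezing the posterior for that many rounds would amortize the cost, with a delay penalty $\tilde O(d\sqrt N)$. Our penalty is smaller by a factor $\sqrt d$, and our chain uses the current posterior with no restarts or rejections.

Several tools are borrowed. The unprojected update is that of Chen et al. (2014), written in the averaging form known from optimization (Auslender and Teboulle, 2006; Defazio, 2020). Energies with a position–velocity cross term are standard (Cheng et al., 2018). Lemma 2 is inspired by the fact that friction need only exceed the spread of the frequencies (Monmarché, 2023). Modified frequencies come from geometric integration (Hairer et al., 2006), and the trapezoidal energy error also appears in Bou-Rabee (2026b). We count informative windows with the elliptical potential (Abbasi-Yadkori et al., 2011), as in work on delayed feedback (Howson et al., 2023).

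## 3 PROBLEM SETTING

A parameter $x_*\in\mathbb R^d$ is drawn from a prior with density proportional to $e^{-dU_0}$. Nonempty compact subsets $\mathcal A_1,\dots,\mathcal A_N$ of the unit ball are fixed in advance and revealed one at a time. Let $K=\max_n|\mathcal A_n|\le\infty$ and $N\ge3$.

In round $n$ the learner plays $A_n\in\mathcal A_n$ and receives a reward $R_n$ with density $\mathsf P(\cdot\mid\langle A_n,x_*\rangle)$ with respect to a fixed measure. Writing $\bar R(u)$ for the mean of $\mathsf P(\cdot\mid u)$, the Bayesian regret is
$$\mathfrak R(N)=\mathbb E\sum_{n=1}^N\Big[\max_{a\in\mathcal A_n}\bar R(\langle a,x_*\rangle)-\bar R(\langle A_n,x_*\rangle)\Big].$$

The sampler takes one step every $b$ rounds, where $1\le b\le d$. The main case is $b=1$. Let $\mathcal N_k$ be the $k$th block of $b$ rounds, the last possibly shorter. With $\ell$ the negative log-likelihood, put
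$$f_k(x)=\frac1d\sum_{n\in\mathcal N_k}\ell(\langle A_n,x\rangle,R_n),\qquad U_k=U_{k-1}+f_k,\qquad \mu_k\propto e^{-dU_k}.$$
Let $\Pi$ be the Euclidean projection onto the centered ball of radius $\Lambda$.

> **Algorithm 1** (TS with one underdamped chain)
>
> **Input** Step size $h$, friction $\gamma$, radius $\Lambda$. Set $\alpha=1-\gamma h$, $\sigma=\sqrt{2\gamma h/d}$, and $x_0=x_1=y_1=0$.
>
> For $k=1,2,\dots$:
> 1. In each round $n\in\mathcal N_k$, play $A_n\in\arg\max_{a\in\mathcal A_n}\langle a,x_k\rangle$ and observe $R_n$.
> 2. Draw $\xi_k\sim\mathrm N(0,\mathbf I)$ and set $y'_{k+1}=y_k+\gamma^{-1}(-h\nabla U_k(x_k)+\sigma\xi_k)$.
> 3. Set $y_{k+1}=\Pi(y'_{k+1})$ and $x_{k+1}=\alpha x_k+\gamma h\,y_{k+1}$.

Ties are broken by a fixed measurable rule. The velocity $v_{k+1}=(x_{k+1}-x_k)/h=\gamma(y_{k+1}-x_k)$ satisfies
$$v_{k+1}=\alpha v_k-h\nabla U_k(x_k)+\sigma\xi_k-\nu_k,\qquad \nu_k=\gamma(y'_{k+1}-y_{k+1}).\tag{1}$$
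When the projection is inactive, this is the ordinary underdamped update. The choice $\gamma h=1$ would give the projected overdamped chain.

## 4 POSTERIOR ANALYSIS

Fix constants $0<m\le1\le L$. We write $|\cdot|$ for the Euclidean norm and $\|z\|_V^2=\langle z,Vz\rangle$.

**Assumption 1** (Prior). $U_0$ is minimized at $0$, satisfies $\mathbf I\preceq\nabla^2U_0\preceq L\mathbf I$, and has an $L$-Lipschitz Hessian.

**Assumption 2** (Likelihood). $\bar R$ is nondecreasing and $L$-Lipschitz. For each $R$, the second derivative of $\ell(\cdot,R)$ lies in $[m,L]$ and is $L$-Lipschitz. Moreover $\ell(u,R)\ge-\log\mathsf P(R\mid u)$, with equality for $|u|\le S$, where $S\le\infty$ satisfies $\mathbb P(|x_*|>S)\le N^{-20}$.

Assumption 1 includes the prior $\mathrm N(0,\mathbf I/d)$. With $S=\infty$, Assumption 2 covers smooth strongly log-concave additive noise, and $\mu_k$ is exactly the posterior. Finite $S$ covers logistic bandits when $d\ge\log N$: take $S=8$ and continue $\log(1+e^u)$ by its second-order Taylor polynomials outside $[-8,8]$.

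For a sufficiently large $C_0=C_0(m,L)$, we use
$$\Lambda=C_0\log N,\qquad\gamma=\Lambda^4,\qquad h=\Lambda^{-3}\sqrt{d/N},\qquad\tau=\lceil\Lambda\gamma/h\rceil.\tag{2}$$
The relaxation time $\tau=\tilde O(\sqrt{N/d})$ appears only in the analysis. Constants $c,C$ depend only on $m,L$. In this section we assume $N\ge d\Lambda^{10}$, since the regret bound is otherwise trivial.

Let $\mathcal F_k$ be generated by the data through block $k$ and by $\xi_1,\dots,\xi_{k-1}$. Define
$$W_k=\frac1d\sum_{n\in\mathcal N_k}A_nA_n^\top,\qquad V_k=\mathbf I+\sum_{j\le k}W_j,\qquad\epsilon_k=\operatorname{tr}(V_k^{-1}W_k).$$
The number $\epsilon_k$ measures the information gained in block $k$.

### 4.1 Continuous-Time Reference Process

At our step size, the chain falls out of phase with the usual diffusion in stiff directions. We therefore compare it with a process whose frequencies match its own.

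Fix steps $s<t$ and set $H=\nabla^2U_s(x_*)$. Define
$$\Omega=h^{-1}\arccos\Big(\mathbf I-\frac{h^2H}{1+\alpha}\Big),\qquad\Gamma=\Omega^2H^{-1}.$$
Using fresh randomness, start $(X,\dot X)$ at time $(s-1)h$ from $\mu_s\otimes\mathrm N(0,\Gamma/d)$, and let it follow $\ddot X=-\Gamma\nabla U_s(X)$. At each time $kh$ with $s\le k<t$, replace $\dot X$ by $\alpha\dot X+\sqrt{(1-\alpha^2)/d}\,\Gamma^{1/2}\xi_k$.

Put $\tilde x_k=X(kh)$ and $\tilde v_k=(\tilde x_k-\tilde x_{k-1})/h$. Let $\mathcal G$ be generated by $\mathcal F_s$, $x_*$, this initial state, and all the $\xi_k$.

**Theorem 1** (Reference process). Given $(\mathcal F_s,x_*)$, every $\tilde x_k$ has law $\mu_s$. There is an event $\mathcal C\in\mathcal G$ of probability at least $1-N^{-15}$ on which $|x_*|\le\min\{S,\sqrt{2\Lambda}\}$, the bound $\|\tilde x_k-x_*\|_{V_s}+|\tilde v_k|\le C\sqrt\Lambda$ holds for $s\le k\le t$, and
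$$\tilde v_{k+1}=\alpha\tilde v_k-h\nabla U_s(\tilde x_k)+\sigma\cos(h\Omega/2)\xi_k+\mathsf e_k,\qquad\|\mathsf e_k\|_{H^{-1}}\le\gamma^2h^2\tag{3}$$
for $s\le k<t$.

### 4.2 Discrete-Time Dynamics Analysis

**Posterior Concentration Analysis**

A burst of informative rewards can give the chain a large energy. The next result shows that it recovers. Call a step $t\ge4\tau$ *quiet* if $\sum_{k=t-3\tau}^t\epsilon_k\le c_0$, where $c_0=c_0(m,L)\le1/2$ is a small constant.

**Theorem 2** (Recovery). There is an event $\mathcal E$ of probability at least $1-N^{-15}$ on which, for every quiet $t$ and every $t-\tau\le k\le t$,
$$\nu_k=0\qquad\text{and}\qquad\|x_k-x_*\|_{V_k}\le C\Lambda^{15/4}.$$

This radius is much smaller than the friction $\gamma=\Lambda^4$, which is the condition needed for contraction.

**Posterior Convergence Analysis**

**Theorem 3** (Tracking). Let $t\ge4\tau$, $s=t-\tau$, and $\bar\epsilon_t=\mathbb E\sum_{k=t-3\tau}^t\epsilon_k$. There is a random vector $w$ such that
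$$\mathbb E[w\mid\mathcal G]=0,\qquad\mathbb E\|w\|_{V_s}^2\le\frac{C\gamma^6\bar\epsilon_t}{d},\qquad\mathbb E\big[|x_t-\tilde x_t-w|\,\mathbf 1_{\mathcal C}\big]\le C\gamma^9(\bar\epsilon_t+h).$$

Treating $w$ as an ordinary sampling error would cost $\sqrt{\bar\epsilon_t}$ per round and give only an $N^{3/4}$ regret bound. Its conditional mean being zero removes this loss.

## 5 REGRET ANALYSIS

### 5.1 Regret of Underdamped Thompson Sampling

**Theorem 4.** Under Assumptions 1 and 2, for every sequence of arm sets and every $1\le b\le d$, Algorithm 1 with tuning (2) satisfies
$$\mathfrak R(N)\le C\sqrt{dN\min\{d,\log2K\}\log N}+C\,b\sqrt{dN}\,\Lambda^{45}.$$

The first term has the form of the bound for exact TS. The second is the price of the sampler, and its logarithmic exponent has not been optimized.

For unrestricted arm sets, every $b\le\sqrt d$ gives $\tilde O(d\sqrt N)$. In the Gaussian model on the unit sphere, with $d\ge2$ and $N\ge d^2$, every policy has regret $\Omega(d\sqrt N)$ (Rusmevichientong and Tsitsiklis, 2010).

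For polynomially many arms, $b=1$ gives $\tilde O(\sqrt{dN})$. This is also optimal when $N\ge d^2$, by a construction like that of Chu et al. (2011). Offer $\{0,(d/\sqrt N)e_i\}$ for $\lfloor N/d\rfloor$ rounds for each $i$. In the Gaussian model each coordinate then keeps at least half its prior variance, so each of these rounds costs $\Omega(\sqrt{d/N})$.

### 5.2 Regret of Overdamped Thompson Sampling

Take $d=2$, $x_*\sim\mathrm N(0,\mathbf I/2)$, and standard Gaussian reward noise. The overdamped algorithm of Xu et al. (2022) starts at $0$ and keeps its state between rounds. Before acting greedily in round $n$, it makes $I$ updates
$$x\leftarrow x-\eta_n\nabla\mathcal U_n(x)+\sqrt{2\eta_n\Theta}\,\xi,\qquad\mathcal U_n(x)=\frac\lambda2|x|^2+\frac12\sum_{j<n}(R_j-\langle A_j,x\rangle)^2.$$
The posterior corresponds to $\lambda=2$ and $\Theta=1$. We allow any $\lambda,\Theta>0$ and any deterministic nonincreasing step sizes obeying the smoothness bound $0<\eta_n\le1/(\lambda+n)$. All of these may depend on $N$.

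**Theorem 5.** There is an absolute $c>0$ with the following property. Let $N\ge64$ be a multiple of $4$ and let $1\le I\le\sqrt N$. For each such tuning, the supremum of $\mathfrak R(N)$ over sequences of arm sets with at most two arms is

1. at least $cN/I$ if $\lambda\le2$;
2. at least $cN^{2/3}I^{-1/3}$ for every $\lambda$.

Thus, to match what Algorithm 1 achieves with one step per round, the overdamped chain needs $\tilde\Omega(\sqrt N)$ steps per round.

## 6 CONCLUSIONS AND DISCUSSIONS

At one gradient evaluation per round, momentum changes the worst-case Bayesian regret of Langevin TS from linear to optimal up to logarithms. The gain comes from conditioning and is already present in dimension two.

The results concern Bayesian regret, a known horizon, and arm sets that do not react to the learner. Cost is counted in full gradients. The logarithmic factors are large, so (2) is not a practical tuning rule. Minibatch gradients, frequentist guarantees, and removal of the projection are not addressed.

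## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Altschuler, Chewi, Zhang (2025). Shifted composition IV. arXiv:2506.23062.
- Auslender, Teboulle (2006). Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*
- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Bou-Rabee (2026a). Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.
- Bou-Rabee (2026b). Persistence pays. arXiv:2610.35781.
- Cao, Lu, Wang (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*
- Chen, Fox, Guestrin (2014). Stochastic gradient Hamiltonian Monte Carlo. *ICML*.
- Cheng, Chatterji, Bartlett, Jordan (2018). Underdamped Langevin MCMC: a non-asymptotic analysis. *COLT*.
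- Chu, Li, Reyzin, Schapire (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- Defazio (2020). Momentum via primal averaging. arXiv:2010.00406.
- Hairer, Lubich, Wanner (2006). *Geometric Numerical Integration*. Springer.
- Howson, Pike-Burke, Filippi (2023). Delayed feedback in generalised linear bandits revisited. *AISTATS*.
- Huix, Zhang, Durmus (2023). Tight regret and complexity bounds for Thompson sampling via Langevin Monte Carlo. *AISTATS*.
- Ishfaq et al. (2024). More efficient randomized exploration for reinforcement learning via approximate sampling. arXiv:2406.12241.
- Mazumdar, Pacchiano, Ma, Bartlett, Jordan (2020). On Thompson sampling with Langevin algorithms. arXiv:2002.10002.
- Monmarché (2023). Almost sure contraction for diffusions on $\mathbb R^d$. *Stochastic Process. Appl.*
- Rusmevichientong, Tsitsiklis (2010). Linearly parameterized bandits. *Math. Oper. Res.*
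- Russo, Van Roy (2014). Learning to optimize via posterior sampling. *Math. Oper. Res.*
- Wang, Zheng, Lin, Deng, Xu (2025). Rethinking Langevin Thompson sampling from a stochastic approximation perspective. arXiv:2510.05023.
- Xu, Zheng, Mazumdar, Azizzadenesheli, Anandkumar (2022). Langevin Monte Carlo for contextual bandits. *ICML*.
- Yuan, Guo, Chen (2026). Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.
- Zheng, Deng, Moya, Lin (2024). Accelerating approximate Thompson sampling with underdamped Langevin Monte Carlo. *AISTATS*.
- Zhu, Duchi, Van Roy (2026). Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.

# Supplementary Materials

## A PROOF OUTLINE

1. Construct the stationary reference process (B.2).
2. Bound the energy of the chain on quiet windows (B.3).
3. Couple the two and isolate the reward noise (B.4).
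4. Sum the errors over rounds (B.5).
5. Build hard instances for the overdamped chain (C).

Two supporting lemmas are proved in B.6. They use only the notation and estimates of B.1.

## B ANALYSIS OF UNDERDAMPED THOMPSON SAMPLING

### B.1 Notation

The constants $c,C$, and those implicit in $\asymp$, do not depend on $C_0$. We write $o(1)$ for a quantity bounded in absolute value by $C\Lambda^{-1/5}$, and we choose $C_0$ last. Set
$$z_k=x_k-x_*,\qquad g_k=\nabla U_k(x_k),\qquad\psi_k=\nabla f_k(x_*).$$
From (2), $N\ge d\Lambda^{10}$, and the projection,
$$\gamma h\le\Lambda^{-4},\quad h^2\|V_k\|\le2\Lambda^{-6},\quad h\ge1/N,\quad|x_k|,|y_k|\le\Lambda,\quad|v_k|\le2\gamma\Lambda.$$
We also have $mV_k\preceq\nabla^2U_k\preceq LV_k$, $\;0\preceq\nabla^2f_k\preceq LW_k$, $\;W_k\preceq\epsilon_kV_k$, and $\|W_k\|\le1$. Since $\epsilon_k\le\log\det V_k-\log\det V_{k-1}$,
$$\sum_k\epsilon_k\le d\log(1+N).\qquad\text{Also, }V_t\preceq2V_s\text{ whenever }\sum_{s<k\le t}\epsilon_k\le\tfrac12.\tag{4}$$

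**Variation of the Hessian.** The Lipschitz assumptions give
$$|\langle p,(\nabla^2U_k(x+z)-\nabla^2U_k(x))q\rangle|\le L|p||q||z|+\frac Ld\sum_n|\langle A_n,p\rangle\langle A_n,q\rangle\langle A_n,z\rangle|,$$
where $n$ runs over the first $k$ blocks. By Cauchy–Schwarz, this is at most
$$L\|p\|_{V_k}\min\{|q|\,\|z\|_{V_k},\ |z|\,\|q\|_{V_k}\}.\tag{5}$$

For fixed $s$ and $H=\nabla^2U_s(x_*)$, call a symmetric matrix $H'$ *admissible* if
$$H'\succeq\frac mLH,\qquad|\langle p,(H'-H)q\rangle|\le\varrho\|p\|_H|q|\ \text{ for all }p,q,\qquad\varrho=\gamma\Lambda^{-1/5}.$$
By (5), the Hessian of $U_s$ at any point with $\|x-x_*\|_{V_s}\le C\Lambda^{15/4}$ is admissible. So is any average of such Hessians.

Let $M$ have the eigenvectors of $H$, with each eigenvalue $\lambda$ replaced by $1/\max\{\lambda,\gamma^2\}$. Then
$$\|q\|_M\le\min\{\|q\|_{H^{-1}},|q|/\gamma\},\qquad h|q|\le o(1)\|q\|_M.$$

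**A summation identity.** For a sequence $\delta_k$, write $u_k=(\delta_k-\delta_{k-1})/h$ and $\bar u_k=(u_k+u_{k+1})/2$. Let $\bar\alpha=(1+\alpha)/2$ and $0<\beta\le3\gamma/4$. In any inner product, expansion gives
$$\langle u_{k+1}-\alpha u_k,\bar u_k+\beta\delta_k\rangle=Q_{k+1}-Q_k+\gamma h\|\bar u_k\|^2-\bar\alpha\beta h\|u_k\|^2,\tag{6}$$
where
$$Q_k=\tfrac{\bar\alpha}2\|u_k\|^2+\beta\langle u_k,\delta_{k-1}\rangle+\tfrac{\beta\gamma}2\|\delta_{k-1}\|^2\asymp\|u_k\|^2+\beta\gamma\|\delta_{k-1}\|^2.$$
We say that $\delta$ has *coefficients* $H_k$ and *forcing* $F_k$ if
$$u_{k+1}-\alpha u_k+hH_k\delta_k=F_k.\tag{7}$$

### B.2 Reference Process: Proof of Theorem 1

Since $h^2\|H\|$ and $\gamma h$ are $o(1)$, we have $\mathbf I/2\preceq\Gamma\preceq2\mathbf I$. The flow preserves volume and the energy
$$\mathsf E=U_s(X)-\min U_s+\tfrac12\|\dot X\|_{\Gamma^{-1}}^2.$$
The velocity updates preserve $\mathrm N(0,\Gamma/d)$. Hence, given $(\mathcal F_s,x_*)$, the law proportional to $e^{-d\mathsf E}$ is preserved. This proves the first claim.

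Let $\mathcal C$ be the event that $|x_*|\le\min\{S,\sqrt{2\Lambda}\}$, that $U_s(x_*)-\min U_s\le\Lambda$, and that $\mathsf E\le\Lambda$ throughout $[(s-1)h,th]$. The energy is constant between velocity updates, so Lemma 1 and a union bound give $\mathbb P(\mathcal C^c)\le N^{-15}$. On $\mathcal C$, strong convexity gives $\|X-x_*\|_{V_s}+|\dot X|\le C\sqrt\Lambda$ throughout.

Fix $k$, and put $g=\nabla U_s(\tilde x_k)$ and $p(r)=X(kh+r)-\tilde x_k$. For $0<|r|<h$,
$$\ddot p=-\Omega^2p-\Gamma g-\Gamma(H'(r)-H)p,$$
where $H'(r)$ is an admissible averaged Hessian. The last term has $H^{-1}$-norm at most $C\varrho h\sqrt\Lambda$.

Let $u^-$ and $u^+$ be the velocities just before and after time $kh$. The matrices $\Omega,\Gamma,H$ commute, so variation of constants gives
$$p(\pm h)=\pm\Omega^{-1}\sin(h\Omega)u^\pm-\frac{h^2}{1+\alpha}g+\mathsf e^\pm,\qquad\|\mathsf e^\pm\|_{H^{-1}}\le C\varrho h^3\sqrt\Lambda.$$
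Now $\tilde v_{k+1}-\alpha\tilde v_k=(p(h)+\alpha p(-h))/h$. The gradient terms sum to $-hg$. The coefficient of $\xi_k$ is positive definite, with square
$$\frac{1-\alpha^2}{d}\,\frac{\sin^2(h\Omega)}{h^2}H^{-1}=\frac{\gamma h}{d}(\mathbf I+\cos h\Omega)=\sigma^2\cos^2(h\Omega/2).$$
This proves (3), since $C\varrho\sqrt\Lambda\le\gamma^2$. ∎

### B.3 Posterior Concentration: Proof of Theorem 2

Work on the event $\mathcal E_0$ of Lemma 1, and let $G_k=U_k(x_k)-\min U_k$. Then $|z_k|\le2\Lambda$ and $|\nabla f_k(x_k)|\le C\Lambda$. Smoothness and strong convexity give
$$h^2|g_k|^2\le C\Lambda^{-6}G_k,\qquad\|z_k\|_{V_k}^2\le C(G_k+\Lambda),\qquad\langle g_k,z_k\rangle\ge G_k-\Lambda+\tfrac12|z_k|^2.\tag{8}$$
Since $v_{k+1}-v_k=\gamma(y_{k+1}-y_k)-\gamma hv_k$ and $\Pi$ is nonexpansive,
$$|v_{k+1}-v_k|\le h|g_k|+\sigma|\xi_k|+\gamma h|v_k|\le o(1)\big(\sqrt{G_k}+|v_k|+1\big).\tag{9}$$

**Step 1: the projection has a favorable sign.** Write $\bar v_k=(v_k+v_{k+1})/2$. We claim that, for $k\ge2$ and $\beta=3\gamma/4$,
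$$\langle\nu_k,\bar v_k+\beta z_k\rangle\ge0.\tag{10}$$
Suppose $\nu_k\neq0$, and let $e$ be its unit direction, so that $y_{k+1}=\Lambda e$. The increments $\Delta_k=y'_{k+1}-y_k$ satisfy
$$\gamma|\Delta_k-\Delta_{k-1}|\le Lh^2\|V_k\||v_k|+Ch\Lambda+2\sigma\sqrt{d\Lambda},$$
so $|\Delta_k-\Delta_{k-1}|\le\Lambda/8$.

If $\langle e,y_k\rangle<-\Lambda/8$, then $\langle e,\Delta_k\rangle>9\Lambda/8$, and so $\langle e,\Delta_{k-1}\rangle>\Lambda$. This forces $\langle e,y'_k\rangle>0$ and hence $\langle e,y_k\rangle>0$, a contradiction. Therefore $\langle e,y_k\rangle\ge-\Lambda/8$, and
$$\frac{\langle e,\bar v_k+\beta z_k\rangle}{\gamma}=\frac{\Lambda+\langle e,y_k+hv_k\rangle}2-\frac{\langle e,x_k+3x_*\rangle}4\ge\frac{3\Lambda}{16}-\gamma h\Lambda-\sqrt{2\Lambda}>0.$$

**Step 2: a drift inequality.** Let $\beta\in\{1,3\gamma/4\}$, and suppose (10) holds at step $k$ for this $\beta$. Take $Q_k$ from (6) with $\delta=z$ and the Euclidean inner product. Define
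$$P_{k+1}=U_k(x_k)-U_k(x_*)+\tfrac h2\langle g_k,v_{k+1}\rangle,\qquad\mathcal L_k=Q_k+P_k+2\Lambda.$$
By (8),
$$\mathcal L_{k+1}\asymp|v_{k+1}|^2+\beta\gamma|z_k|^2+G_k+\Lambda.\tag{11}$$
The bounds in B.1 also give $\mathcal L_k\le N^3$ for all $k$.

Direct substitution shows that
$$P_{k+1}-P_k-h\langle g_k,\bar v_k\rangle=f_k(x_k)-f_k(x_*)-\tfrac h2\langle\nabla f_k(x_k),v_k\rangle+T_k,$$
where
$$T_k=U_{k-1}(x_k)-U_{k-1}(x_{k-1})-\tfrac h2\langle\nabla U_{k-1}(x_k)+\nabla U_{k-1}(x_{k-1}),v_k\rangle.$$
This is a trapezoidal-rule error. By (5), $|T_k|\le Lh^3\|V_k\||v_k|^3\le Ch|v_k|^2/\Lambda$. The other terms satisfy
$$h|\langle\nabla f_k(x_k),v_k\rangle|\le h|v_k|^2/\Lambda+Ch\Lambda^3,\qquad f_k(x_k)-f_k(x_*)\le\langle\psi_k,z_k\rangle+\tfrac L2\|z_k\|_{W_k}^2.$$

Let $p_k$ be the value that $\bar v_k+\beta z_k$ would take if $\xi_k=0$. It is determined by $(\mathcal F_k,x_*)$, and $|p_k|\le4\gamma\Lambda$ whenever $|x_*|\le\Lambda$. Nonexpansiveness gives
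$$\sigma\langle\xi_k,\bar v_k+\beta z_k\rangle\le\sigma\langle\xi_k,p_k\rangle+\gamma h\Lambda.$$
By (9) and $\gamma\ge4\beta/3$,
$$\gamma|\bar v_k|^2-\bar\alpha\beta|v_k|^2\ge\tfrac\beta3|v_k|^2-o(1)\beta(|v_k|^2+G_k+1).$$
Pair (1) with $\bar v_k+\beta z_k$. Using (6), (8), (10) and these estimates, we obtain
$$\mathcal L_{k+1}-\mathcal L_k\le-c\beta h(|v_k|^2+G_k+|z_k|^2)+C\gamma h\Lambda+Z_k,$$
$$Z_k=\sigma\langle\xi_k,p_k\rangle+\langle\psi_k,z_k\rangle+\tfrac L2\|z_k\|_{W_k}^2.$$
By (9), (11) and $|z_k|\le2\Lambda$, it follows that
$$(1+\vartheta)\mathcal L_{k+1}\le\mathcal L_k+\vartheta D_0+Z_k.\tag{12}$$
Here $(\vartheta,D_0)=(ch/\gamma,\,C\gamma^2\Lambda)$ for $\beta=3\gamma/4$, and $(\vartheta,D_0)=(ch,\,C\gamma\Lambda^2)$ for $\beta=1$.

**Step 3: the noise.** Let $\omega=1/(1+\vartheta)$. Condition only on a value of $x_*$ with $|x_*|\le\min\{S,\sqrt{2\Lambda}\}$. For fixed $j\le k$, exponential supermartingale bounds and Lemma 1(b) show that each of
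$$\sum_{i=j}^k\omega^{k+1-i}\sigma\langle\xi_i,p_i\rangle\le C\gamma\Lambda\sqrt{\gamma h\Lambda/\vartheta},$$
$$\sum_{i=j}^k\omega^{k+1-i}\langle\psi_i,z_i\rangle\le\Lambda+\frac L2\sum_{i=j}^k\omega^{k+1-i}\|z_i\|_{W_i}^2$$
fails with probability at most $e^{-\Lambda}$. Let $\mathcal E$ be the intersection of $\mathcal E_0$ with these events, over all $j,k$ and both values of $\beta$. Then $\mathbb P(\mathcal E^c)\le N^{-15}$.

By (8) and (11), $\|z_i\|_{W_i}^2\le C\epsilon_i\mathcal L_{i+1}$. On $\mathcal E$, iterating (12) from step $j$ therefore gives
$$\mathcal L_{k+1}\le a_{k+1}+C\sum_{i=j}^k\omega^{k-i}\epsilon_i\mathcal L_{i+1},\qquad a_k=\omega^{k-j}N^3+D_1.$$
Here $D_1=C\gamma^2\Lambda^{3/2}$ for $\beta=3\gamma/4$, and $D_1=C\gamma^{3/2}\Lambda^{3/2}$ for $\beta=1$.

Note that $\omega^{k-i}a_{i+1}\le a_{k+1}$. Within a quiet window, the maximum $\mathsf m$ of $\mathcal L_{k+1}/a_{k+1}$ thus satisfies $\mathsf m\le1+Cc_0\mathsf m$. For small $c_0$ this gives $\mathsf m\le2$. Since $\omega^\tau\le N^{-20}$, we conclude that $\mathcal L_{k+1}\le3D_1$ once $k\ge j+\tau$.

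**Step 4: two applications.** First take $\beta=3\gamma/4$ and $j=t-3\tau$, using Step 1. For $t-2\tau\le k\le t$, (11) gives
$$|y_{k+1}|\le|x_*|+|z_k|+|v_{k+1}|/\gamma\le C\Lambda^{3/4}<\Lambda.$$
Hence $\nu_k=0$ at these steps, so (10) holds there for $\beta=1$ as well. Now take $\beta=1$ and $j=t-2\tau$. For $t-\tau\le k\le t$, (8) and (11) give $\|z_k\|_{V_k}^2\le C\gamma^{3/2}\Lambda^{3/2}=C\Lambda^{15/2}$. ∎

### B.4 Posterior Convergence: Proof of Theorem 3

Write $V=V_s$, $\bar\epsilon=\bar\epsilon_t$, $\delta_k=x_k-\tilde x_k$, and $\tilde H_k=\nabla^2U_s(\tilde x_k)$. We split off two sequences that solve (7) and vanish at $k=s-1,s$.

**Reward noise.** Let $\iota_j=\mathbf 1\{\sum_{s<i\le j}\epsilon_i\le1/2\}$. On $\mathcal C$, let $w_k$ have coefficients $\tilde H_k$ and forcing $-h\sum_{s<j\le k}\iota_j\psi_j$. Off $\mathcal C$, set $w_k=0$.

By linearity and Lemma 2(b),
$$w_k=-\sum_{s<j<k}\iota_jB_{k,j}\psi_j,$$
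where the matrices $B_{k,j}$ are $\mathcal G$-measurable, vanish off $\mathcal C$, and satisfy $\|B_{k,j}q\|_V\le C\gamma^3\|q\|_{V^{-1}}$.

The actions of block $j$, and hence $\iota_j$, are determined by $\mathcal G\vee\mathcal F_{j-1}$. By Lemma 1(b), the summands are martingale differences. By (4), $\iota_j\operatorname{tr}(V^{-1}W_j)\le2\epsilon_j$. Thus
$$\mathbb E[w_k\mid\mathcal G]=0,\qquad\mathbb E\|w_k\|_V^2\le C\gamma^6\bar\epsilon/d.\tag{13}$$
We take $w=w_t$.

**Mismatch of the injected noise.** Let $\chi_k$ have constant coefficients $H$ and forcing $\sigma(\mathbf I-\cos(h\Omega/2))\xi_k$. Since $0\preceq\mathbf I-\cos(h\Omega/2)\preceq h^2H$, the forcing has $M$-norm at most $\sigma h|\xi_k|$. Given $(\mathcal F_s,x_*)$, its terms are independent and centered. Applying Lemma 2(a) to each term gives
$$\mathbb E|\chi_k|^2\le C\sigma^2h^2d\sum_{i\ge0}\rho^{2i}\le C\gamma^2h^2.\tag{14}$$

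**The remainder.** Let $\mathcal Q=\mathcal C\cap\mathcal E\cap\{t\text{ is quiet}\}$. Let $H_k$ be the average of $\nabla^2U_s$ on the segment from $\tilde x_k$ to $x_k$. On $\mathcal Q$, Theorems 1 and 2 show that $H_k$ is admissible and $\nu_k=0$ for $s\le k<t$. Also $\iota_j=1$ for $s<j\le t$.

Subtracting (3) from (1), we see that on $\mathcal Q$ the sequence $r=\delta-w-\chi$ has coefficients $H_k$ and forcing
$$F_k=-h\sum_{s<j\le k}(\nabla f_j(x_k)-\psi_j)-\mathsf e_k-h(H_k-H)\chi_k-h(H_k-\tilde H_k)w_k.$$
Put $\epsilon=\sum_{s<j\le t}\epsilon_j$. The sum in $F_k$ equals $Yz_k$ for a matrix satisfying $0\preceq Y\preceq L(V_k-V)\preceq2L\epsilon V$. Its $V^{-1}$-norm is therefore at most $2L\epsilon\|z_k\|_V\le\gamma\epsilon$. The last term can be bounded either by admissibility or by (5). Hence
$$\|F_k\|_M\le Ch\Big(\gamma\epsilon+\gamma^2h+\gamma|\chi_k|+\min\{\gamma|w_k|,\ |\delta_k|\,\|w_k\|_V\}\Big).\tag{15}$$

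The initial state satisfies $|\delta_s|+\|v_s-\tilde v_s\|_M\le C\Lambda$. Lemma 2(a) gives
$$|r_k|\le C\Lambda\rho^{k-s}+C\sum_{j=s}^{k-1}\rho^{k-j}\|F_j\|_M,\qquad\text{with}\quad h\sum_{i\ge0}\rho^i\le C\gamma.\tag{16}$$

First use the first entry of the minimum in (15). Since $\epsilon\le1$ on $\mathcal Q$, Minkowski's inequality, (13) and (14) yield
$$\big(\mathbb E[|\delta_k|^2\mathbf 1_{\mathcal Q}]\big)^{1/2}\le C\Lambda\rho^{k-s}+C\gamma^5(\sqrt{\bar\epsilon}+h).$$
Now use the second entry, with this bound and Cauchy–Schwarz. Then (16) gives
$$\mathbb E[|r_t|\mathbf 1_{\mathcal Q}]\le C\Lambda\rho^\tau\big(1+h\tau\gamma^3\sqrt{\bar\epsilon}\big)+C\gamma^3(\bar\epsilon+h)+C\gamma^9(\sqrt{\bar\epsilon}+h)\sqrt{\bar\epsilon}.$$
As $\rho^\tau\le N^{-20}$, this is at most $C\gamma^9(\bar\epsilon+h)$. By (14), adding $\chi_t$ preserves the bound.

Finally, on $\mathcal C\setminus\mathcal Q$ we have $|\delta_t-w|\le C\Lambda+|w|^2$. By Markov's inequality, this event has probability at most $N^{-15}+\bar\epsilon/c_0$. Together with (13), this completes the proof. ∎

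### B.5 Regret Analysis: Proof of Theorem 4

Let $J_n(x)=\max_{a\in\mathcal A_n}\langle a,x\rangle$. The regret of round $n$ is at most $L\mathsf r_n$, where
$$\mathsf r_n=J_n(x_*)-\langle A_n,x_*\rangle\le2|x_*|.$$
Integration by parts gives $\mathbb E|x_*|^2\le\mathbb E\langle x_*,\nabla U_0(x_*)\rangle=1$. This settles the case $N<d\Lambda^{10}$. It also bounds the regret of the first $4\tau$ blocks by $Cb\tau$.

Let $n\in\mathcal N_t$ with $t\ge4\tau$, and use the objects of Theorem 3. The event $\mathcal C^c$ contributes at most $2N^{-7}$ to $\mathbb E\,\mathsf r_n$. Let $\tilde A_n$ maximize $\langle a,\tilde x_t\rangle$ over $\mathcal A_n$. From $\langle A_n,x_t\rangle\ge\langle\tilde A_n,x_t\rangle$ we get
$$\mathsf r_n\le\underbrace{J_n(x_*)-J_n(\tilde x_t)}_{T1}-\underbrace{\langle\tilde A_n,w\rangle}_{T2}+\underbrace{2|x_t-\tilde x_t-w|}_{T3}+\underbrace{\langle A_n,\tilde x_t-x_*+w\rangle}_{T4}.$$
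We take expectations on $\mathcal C$.

For $T1$, both values of $J_n$ lie in $[-\Lambda,\Lambda]$ on $\mathcal C$. By Theorem 1 and Lemma 1(a), the laws of $x_*$ and $\tilde x_t$ are within $N^{-20}$ in total variation. Truncating $J_n$ to this interval shows that $T1$ contributes at most $C\Lambda N^{-15}$.

The term $T2$ contributes zero, because $\tilde A_n$ and $\mathcal C$ are $\mathcal G$-measurable. By Theorem 3, $T3$ contributes at most $C\gamma^9(\bar\epsilon_t+h)$.

If $t$ is not quiet, then $T4\le C\Lambda+|w|^2$, which contributes at most $C\gamma^6\bar\epsilon_t$. If $t$ is quiet, then (4) gives
$$T4\le\sqrt2\,\|A_n\|_{V_t^{-1}}Y_n+\frac1d\|A_n\|_{V_t^{-1}}^2+d\|w\|_{V_s}^2,\qquad Y_n=\sup_{a\in\mathcal A_n\setminus\{0\}}\frac{|\langle a,\tilde x_t-x_*\rangle|}{\|a\|_{V_s^{-1}}},$$
with $Y_n=0$ if $\mathcal A_n=\{0\}$.

We use the following standard fact (Bakry et al., 2014). Under a density $e^{-\Psi}$ with $\nabla^2\Psi\succeq B\succ0$, the centered functional $\langle a,\cdot\rangle$ is sub-Gaussian with variance proxy $\|a\|_{B^{-1}}^2$. For $\mu_s$ we may take $B=dmV_s$.

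If $\tilde x_t$ and $x_*$ were independent draws from $\mu_s$, the sub-Gaussian maximal inequality would give $\mathbb EY_n^2\le C\log(2K)/d$. The bound $Y_n\le\|\tilde x_t-x_*\|_{V_s}$ would give $\mathbb EY_n^2\le2/m$. The actual pair is independent given $\mathcal F_s$, and $Y_n^2\le C\Lambda$ on $\mathcal C$. Lemma 1(a) therefore gives
$$\mathbb E[Y_n^2\mathbf 1_{\mathcal C}]\le C\min\{d,\log2K\}/d.$$

By (4), $\sum_t\sum_{n\in\mathcal N_t}\|A_n\|_{V_t^{-1}}^2\le Cd^2\log N$. Summing over rounds and applying Cauchy–Schwarz,
$$\mathfrak R(N)\le C\sqrt{dN\min\{d,\log2K\}\log N}+C\Big(b\tau+d\log N+\gamma^9Nh+\gamma^9b\sum_t\bar\epsilon_t\Big).$$
Each $\epsilon_k$ occurs in at most $3\tau+1$ windows, so $\sum_t\bar\epsilon_t\le C\tau d\log N$. Substituting $\tau\le2\Lambda^8\sqrt{N/d}$ and $\gamma^9=\Lambda^{36}$ proves the theorem. ∎

### B.6 Supporting Proofs

**Lemma 1** (Statistical estimates).

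(a) $\mathbb E\,\mathrm{TV}(\mathrm{Law}(x_*\mid\mathcal F_k),\mu_k)\le N^{-20}$.

(b) Condition on $x_*$ with $|x_*|\le S$, on $\mathcal F_{k-1}$, and on all sampler noise. Then $\mathbb Ee^{\langle q,\psi_k\rangle}\le\exp(L\|q\|_{W_k}^2/(2d))$ for all $q$. In particular, $\psi_k$ is centered and has covariance at most $LW_k/d$.

(c) Let $U$ be strongly convex on a space of dimension at most $2d$. Under the law proportional to $e^{-dU}$, the event $U-\min U>\Lambda$ has probability at most $N^{-20}$.

(d) There is an event $\mathcal E_0$ of probability at least $1-CN^{-19}$ on which, for all $k$,
$$|x_*|\le\min\{S,\sqrt{2\Lambda}\},\quad U_k(x_*)-\min U_k\le\Lambda,\quad|\psi_k|\le\Lambda,\quad|\xi_k|^2\le d\Lambda.$$

*Proof.* (a) Actions depend only on past data and independent noise, so the conditional density of $x_*$ is proportional to $e^{-dU_0}$ times the likelihood. This product dominates $e^{-dU_k}$ and equals it on $\{|x|\le S\}$. After normalization, $\mu_k$ therefore dominates the conditional law on that ball. The distance is thus at most $\mathbb P(|x_*|>S\mid\mathcal F_k)$.

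(b) For $|u|\le S$, $R\sim\mathsf P(\cdot\mid u)$ and any real $a$,
$$\mathbb E\,e^{-a\ell'(u,R)-La^2/2}\le\mathbb E\,e^{\ell(u,R)-\ell(u+a,R)}=\int e^{-\ell(u+a,\cdot)}\le1.$$
Multiply these bounds over the conditionally independent rewards of block $k$.

(c) Normalize so that $U(0)=\min U=0$. Convexity gives $U(x/2)\le U(x)/2$, so $\int e^{-dU/2}\le4^d\int e^{-dU}$. Markov's inequality bounds the probability by $(4e^{-\Lambda/2})^d$.

(d) Combine (a)–(c), Gaussian concentration and a union bound. Use $|x_*|^2\le2(U_0(x_*)-\min U_0)$ and, since $b\le d$, the bound $|\psi_k|\le\max_n|\ell'(\langle A_n,x_*\rangle,R_n)|$. ∎

**Lemma 2** (Contraction at low friction). Let $\delta$ solve (7) with any admissible coefficients. There is $c_1=c_1(m,L)>0$ such that the following hold with $\rho=e^{-c_1h/\gamma}$.

(a) For $k\ge i$,
$$|\delta_k|+\|u_k\|_M\le C\rho^{k-i}(|\delta_i|+\|u_i\|_M)+C\sum_{j=i}^{k-1}\rho^{k-j}\|F_j\|_M.$$

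(b) If $\delta_{i-1}=\delta_i=0$ and $F_j=hf$ for all $j\ge i$, where $f$ is a fixed vector, then $\|\delta_k\|_H\le C\gamma^3\|f\|_{H^{-1}}$ for all $k\ge i$.

*Proof.* (a) Split a vector as $\delta=\delta^-+\delta^+$ according to whether the eigenvalues of $H$ are at most $\gamma^2$ or larger. Put
$$D(\delta)=\langle H\delta,\delta\rangle_M=\gamma^{-2}\|\delta^-\|_H^2+|\delta^+|^2\ge m\gamma^{-2}|\delta|^2.$$
Let $H'=H+E$ be admissible. Using admissibility in both arguments of the symmetric matrix $E$,
$$\|E\delta\|_M\le\gamma^{-1}|E\delta^-|+\|E\delta^+\|_{H^{-1}}\le2\varrho\sqrt{D(\delta)}.\tag{17}$$
Moreover,
$$\langle H'\delta,\delta\rangle_M=\gamma^{-2}\langle\delta^-,H'\delta^-\rangle+|\delta^+|^2+\gamma^{-2}\langle\delta^-,E\delta^+\rangle+\langle\delta^+,E\delta\rangle_M.$$
The last two terms have total absolute value at most $3(\varrho/\gamma)D(\delta)$. Hence
$$\langle H'\delta,\delta\rangle_M\ge(m/L-o(1))D(\delta).\tag{18}$$

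Suppose first that $F=0$. Use (6) in the $M$-inner product with $\beta=\gamma/2$, and set
$$\Phi_k=Q_k+\tfrac12\langle H\delta_{k-1},\delta_k\rangle_M.$$
Since $\mathbf I\preceq M(H+\gamma^2\mathbf I)\preceq2\mathbf I$ and $h|u_k|\le o(1)\|u_k\|_M$, we have $\Phi_k\asymp|\delta_k|^2+\|u_k\|_M^2$. Because $MH$ is symmetric,
$$\frac{\Phi_k-\Phi_{k+1}}h=\gamma\|\bar u_k\|_M^2-\frac{\bar\alpha\gamma}2\|u_k\|_M^2+\frac\gamma2\langle H_k\delta_k,\delta_k\rangle_M+\langle(H_k-H)\delta_k,\bar u_k\rangle_M.$$
Here $\bar u_k=\bar\alpha u_k-\frac h2H_k\delta_k$, and
$$h\|H_k\delta_k\|_M\le h(\|H\|^{1/2}+2\varrho)\sqrt{D(\delta_k)}=o(1)\sqrt{D(\delta_k)}.$$
Together with (17) and (18), this gives
$$\Phi_k-\Phi_{k+1}\ge c\gamma h\big(\|u_k\|_M^2+D(\delta_k)\big)\ge(ch/\gamma)\Phi_k.$$
This proves the homogeneous case. A forcing term $F_j$ adds $(hF_j,F_j)$ to $(\delta_{j+1},u_{j+1})$, so linearity proves (a).

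(b) Fix $k>i$ and a vector $q$. Define $\phi_k=0$, $\phi_{k-1}=hq$, and
$$\phi_{j-1}-(1+\alpha)\phi_j+\alpha\phi_{j+1}+h^2H_j\phi_j=0,\qquad i\le j<k.\tag{19}$$
This is the homogeneous recursion with the coefficients in reverse order. By (a),
$$|\phi_j|+\|(\phi_j-\phi_{j+1})/h\|_M\le C\rho^{k-j}\|q\|_M,\qquad i-1\le j<k.$$
Pairing (7) at step $j$ with $\phi_j$ and summing by parts gives
$$\langle q,\delta_k\rangle=\langle\Sigma,f\rangle,\qquad\Sigma=h\sum_{j=i}^{k-1}\phi_j.$$
Summing (19) gives
$$h\sum_{j=i}^{k-1}H_j\phi_j=q-\frac{\phi_{i-1}-\phi_i}h-\gamma\phi_i,$$
whose $M$-norm is at most $C\|q\|_M$. Consequently
$$\|H\Sigma\|_M\le C\|q\|_M+\varrho h\sum_{j=i}^{k-1}|\phi_j|\le C\gamma^2\|q\|_{H^{-1}}.$$
Since $MH\succeq m\gamma^{-2}\mathbf I$, we get $\|\Sigma\|_H\le C\gamma^3\|q\|_{H^{-1}}$. Taking the supremum over $\|q\|_{H^{-1}}\le1$ proves (b). ∎

## C ANALYSIS OF OVERDAMPED THOMPSON SAMPLING

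We prove Theorem 5. Constants in this section are absolute. Both instances offer only the arm $e_1$ during the first $N/2$ rounds. Put $\eta=\eta_{N/2}\le2/N$.

Let $\zeta$ be the second coordinate of the chain when it receives no data in direction $e_2$. It follows
$$\zeta\leftarrow(1-\lambda\eta_n)\zeta+\sqrt{2\eta_n\Theta}\,\xi,$$
so it is centered Gaussian and independent of $x_*$. Its variances $\mathsf v,\mathsf v'$ before and after an update satisfy
$$\mathsf v'\le(1-\lambda\eta_n)\mathsf v+2\eta_n\Theta,\qquad\Theta/\lambda-\mathsf v'\le(1-\lambda\eta_n)^2(\Theta/\lambda-\mathsf v).$$
The step sizes are nonincreasing, so from the end of round $N/2$ onward,
$$(1-e^{-\lambda\eta IN})\,\Theta/\lambda\le\operatorname{Var}\zeta\le2\Theta/\lambda.\tag{20}$$

### C.1 A Small Ridge Penalty Makes Exploration Slow

Offer $\{0,e_2\}$ in the second half, and let
$$N_1=\min\{N/2,\ \lfloor1/(2\lambda\eta I)\rfloor\}.$$
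Let $\zeta_0$ be the value of $\zeta$ at the end of round $N/2$. During the next $IN_1$ updates, the running product of the factors $1-\lambda\eta_n$ stays at least $1/2$.

Dividing $\zeta$ by this product gives $\zeta_0$ plus an independent Gaussian random walk. By (20), the total variance of the walk is at most
$$8\Theta\eta IN_1\le4\Theta\min\{\eta IN,1/\lambda\}\le C\operatorname{Var}\zeta_0.$$
The Gaussian tail of $\zeta_0$ and Kolmogorov's maximal inequality show that $\zeta$ stays negative throughout with probability at least $c$. On this event $e_2$ is not played in these $N_1$ rounds. The event is independent of $x_*$, so
$$\mathfrak R(N)\ge cN_1\ge c\,\big\lfloor\min\{N/2,\ N/(4\lambda I)\}\big\rfloor.$$

This proves part 1. It proves part 2 when $\lambda\le\lambda_*:=N^{1/3}I^{-2/3}$. It also proves part 2 when $\lambda\eta IN\le1$, since then $N_1=N/2$.

### C.2 A Large Ridge Penalty Makes Learning Slow

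Assume now that $\lambda>\lambda_*\ge1$ and $\lambda\eta IN>1$. For a small absolute $a\in(0,1]$, set
$$\lambda'=\min\{\lambda,N\},\qquad\Delta=a\sqrt{\lambda'/N},\qquad\Sigma=\sqrt{\Theta/\lambda}+\lambda'/\lambda.$$
Offer $\{\Delta e_1,\Delta e_2\}$ in the second half. Condition on a value $x_*\in[1,2]\times[3,4]$, a set of constant prior probability. Every play of $\Delta e_1$ then costs at least $\Delta$.

Let $\hat x$ be the chain that uses the same noise but ignores all data after round $N/2$. Its coordinates $\hat x^{(1)}$ and $\hat x^{(2)}=\zeta$ are independent Gaussians.

With $j$ observations, an update moves $\hat x^{(1)}$ a fraction $\eta_n(\lambda+j)\le1$ of the way to the ridge estimate $\sum_{i\le j}R_i/(\lambda+j)$, and then adds noise. These estimates have $L^2$ norm at most $3\lambda'/\lambda$. The accumulated Langevin noise has variance at most $2\Theta/\lambda$. Hence $\|\hat x\|_{L^2}\le C\Sigma$ at all times.

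The ridge estimates have nonnegative means, which are at least $\lambda'/(5\lambda)$ once $j\ge N/4$. Each of the $IN/4$ updates in rounds $N/4<n\le N/2$ moves a fraction at least $\lambda\eta$. Throughout the second half we therefore have
$$\mathbb E\hat x^{(1)}\ge(1-e^{-1/4})\,\lambda'/(5\lambda).$$
Together with (20), this gives an absolute $c_2>0$ such that, at every decision in the second half,
$$\mathbb P\big(\hat x^{(1)}-\hat x^{(2)}\ge c_2\Sigma\big)\ge c_2.\tag{21}$$

The difference $\delta=x-\hat x$ starts at zero and follows
$$\delta\leftarrow(\mathbf I-\eta_n\nabla^2\mathcal U_n)\delta-\eta_n\sum_{N/2<j<n}A_j\big(\langle A_j,\hat x\rangle-R_j\big).$$
The matrix factor has norm at most $1-\lambda\eta_n$. Since the reward noises are martingale differences, the sum has $L^2$ norm at most
$$N\Delta^2(C\Sigma+5)+\sqrt N\,\Delta\le Ca\lambda\Sigma,$$
where we used $1\le\lambda'\le\min\{\lambda,\lambda\Sigma\}$. By induction, $\|\delta\|_{L^2}\le Ca\Sigma$ at all times.

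For small $a$, Chebyshev's inequality and (21) show that $\Delta e_1$ is played with probability at least $c_2/2$ in each of the last $N/2$ rounds. Averaging over $x_*$,
$$\mathfrak R(N)\ge cN\Delta\ge c\sqrt{N\lambda_*}=cN^{2/3}I^{-1/3}.$$
This completes the proof of Theorem 5. ∎
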